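# THE PRICE OF DIMENSION-FREE CONVERGENCE: TIGHT BOUNDS FOR ADAM IN THE DIMENSION AND THE STABILITY CONSTANT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Known dimension-free bounds for Adam have the form $CT^{-1/4}$, where $C$ grows as the stability constant $\epsilon$ decreases. We determine the best possible $C$ up to a universal factor. Consider $L$-smooth objectives in dimension $d\ge4$, with initial gap $\Delta$ and gradient variance at most $\sigma^2$. Fix $\epsilon>0$ and put $\kappa=1+\sigma/\epsilon$. For all sufficiently large $T$, bias-corrected Adam with the best constant learning rate and decay parameters has worst-case expected average $\ell_2$ gradient norm
$$\Theta\Big(\big(S\,L\Delta\sigma^2/T\big)^{1/4}\Big),\qquad S=\min\{\kappa^{3/2},\sqrt{\kappa d},\,d\}.$$
Thus no tuning gives a constant that is uniform in both $d$ and $\epsilon$. The optimal dimension-free factor $\kappa^{3/2}$ improves the quadratic dependence on $1/\epsilon$ given by the weighted sign analysis, and it is attained with $\beta_1=\beta_2$. Both memories are needed: when also $d\ge\kappa^2$, holding either decay parameter fixed as $T$ grows forces a factor of order at least $\kappa^2$.

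## 1 INTRODUCTION

Adam (Kingma & Ba, 2015) is used to train models with billions of parameters, so the dependence of its guarantees on the dimension matters. For SGD this question is settled. Under $L$-smoothness and bounded variance, its average gradient norm is of order at most $(L\Delta\sigma^2/T)^{1/4}$ for large $T$, in every dimension (Ghadimi & Lan, 2013). In high dimension no method does better (Arjevani et al., 2023).

Most bounds for Adam carry a power of $d$. Li et al. (2023) and Anonymous (2026) remove it. The latter paper, our starting point, treats Adam as magnitude-weighted sign descent and needs only second moments of the noise. It also allows any fixed $\beta_2$, with no coupling to $\beta_1$. However, its iteration count grows as $\epsilon^{-2}$, and its authors point out that the result is not uniform as $\epsilon\to0$.

This leaves open whether Adam itself is dimension-free, or whether the dimension has been exchanged for $1/\epsilon$. We show that the exchange is unavoidable and find its exact terms. We measure them by the *price*, the factor that multiplies $L\Delta\sigma^2/T$ in the fourth power of the rate.

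**Table 1:** Dependence of the price on $d$ and $\epsilon$. The first two rows are fourth powers of rates tabulated by Anonymous (2026), omitting logarithms and other parameters. Our rows hold for fixed $\epsilon>0$, $d\ge4$ and large $T$.

| Reference | Setting | Upper bound | Lower bound |
|---|---|---|---|
| Défossez et al. (2020) | bounded gradients | $d^2$ | none |
| Jin et al. (2026) | high probability | $d^3$ | none |
| Anonymous (2026) | fixed $\beta_2$ | $\epsilon^{-2}$ | none |
| Corollary 4.4 | best $\gamma,\beta_1,\beta_2$ | $\min\{\kappa^{3/2},\sqrt{\kappa d},d\}$ | matching |
| Theorem 5.1(i) | best fixed $\beta_1$ | $\min\{\kappa^2,d\}$ | matching |
| Theorem 5.1(ii) | fixed $\beta_2$, $d\ge\kappa^2$ | $\kappa^2$ | matching |

Our contributions concern smooth objectives with bounded gradient variance and hyperparameters that are constant during a run.

- **Sharper upper bounds.** A kinetic-energy inequality permits a learning rate $\sqrt\kappa$ times larger, relative to $1-\beta_1$, than the sign analysis does. It gives the prices $\kappa^{3/2}$ and $\sqrt{\kappa d}$, with full bias correction and no logarithmic factor.
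- **Matching lower bounds for every tuning.** We construct a hard instance for each $(\gamma,\beta_1,\beta_2)$. To our knowledge, this is the first tight description of Adam's joint dependence on $d$ and $\epsilon$.
- **A provable benefit from both memories.** Fixing either decay parameter costs a factor of order at least $\sqrt\kappa$ when $d\ge\kappa^2$. In particular, the $\epsilon^{-2}$ of Anonymous (2026) is optimal for fixed $\beta_2$, and coupling $\beta_2$ to $\beta_1$ improves it.

## 2 RELATED WORK

**Upper Bounds.** Défossez et al. (2020) and Jin et al. (2026) obtain dimension-dependent rates. Li et al. (2025) and Xie et al. (2025) work in the $\ell_1$ norm. Our momentum decomposition and Theorem 4.2(d) follow Anonymous (2026). Theorem 4.2(c) refines the standard argument with a predictable denominator (Ward et al., 2019; Défossez et al., 2020). Kinetic-energy Lyapunov functions appear in continuous-time analyses of Adam (Barakat & Bianchi, 2021). Pairing an update with the next gradient is familiar from online-to-nonconvex conversion (Cutkosky et al., 2023; Ahn et al., 2024).

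**Lower Bounds.** Drori & Shamir (2020) bound SGD from below by fitting an objective to a prescribed trajectory, an idea we also use. Jiang et al. (2024) treat AdaGrad in $\ell_1$, and Crawshaw & Liu (2025) treat AdaGrad variants under relaxed smoothness. For Adam, Kim (2026) studies second-moment memory, and Kim & Fan (2026) give an $\ell_1$ lower bound for a shared stability constant under heavy tails. The preprint arXiv:2612.33258 finds sharp heavy-tail rates in $T$ at fixed dimension. These results do not determine the finite-variance $\ell_2$ constant. The use of rare large gradients against Adam goes back to Reddi et al. (2018).

**Noise-Driven Transport.** One of our instances adapts the ratchet of Büttiker (1987) and Landauer (1988), in which position-dependent noise moves a particle uphill.

## 3 PRELIMINARY

### 3.1 NOTATION

Norms are Euclidean, and vector products and quotients are coordinate-wise. We write $\nabla_t=\nabla F(x_t)$ and $\zeta_t=g_t-\nabla_t$. The operator $\mathbb E_t$ conditions on the history before $g_t$. Set
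$$s=\sigma+\epsilon,\qquad \kappa=s/\epsilon,\qquad M=\min\{\kappa,\sqrt d\},\qquad S=M\sqrt{\min\{\kappa,d\}}.$$
Then $S=\min\{\kappa^{3/2},\sqrt{\kappa d},d\}$, and
$$S\le M^2,\qquad S\le M\sqrt\kappa.\tag{1}$$

The symbols $\lesssim,\gtrsim,\asymp$ and the constants $c,C,c_i,K_i$ are universal. The symbols $O,\Omega,o$ refer to $T\to\infty$ with $d,\epsilon,\sigma,L,\Delta$ fixed, uniformly over the instances and hyperparameters under consideration. We use $\tilde O$ to hide powers of $\log T$, and $O_P,o_P$ for bounds in probability.

### 3.2 DETAILS OF ADAM

Let $\gamma>0$ and $\beta_1,\beta_2\in[0,1)$. Put
$$\delta=1-\beta_1,\quad \rho=1-\beta_2,\quad n_t=\frac{1-\beta_1^t}{\delta},\quad \delta_t=\frac1{n_t},\quad \rho_t=\frac{\rho}{1-\beta_2^t}.$$
The two bias-corrected averages of a sequence $a$ are
$$\hat a_t=\sum_{k\le t}p_{t,k}a_k,\qquad \check a_t=\sum_{k\le t}p'_{t,k}a_k,\qquad p_{t,k}=\delta_t\beta_1^{t-k},\quad p'_{t,k}=\rho_t\beta_2^{t-k}.$$
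Adam with full bias correction is
$$m_t=\hat g_t,\quad v_t=(g^2)^\vee_t,\quad D_t=\sqrt{v_t}+\epsilon,\quad u_t=m_t/D_t,\quad x_{t+1}=x_t-\gamma u_t,$$
where $(\cdot)^\wedge$ and $(\cdot)^\vee$ denote the same two averages.

We will use the elementary facts
$$\hat a_t=(1-\delta_t)\hat a_{t-1}+\delta_ta_t,\qquad \max\{\delta,\tfrac1t\}\le\delta_t\le\delta+\tfrac1t,$$
$$\sum_kp_{t,k}=1,\qquad \sum_kp_{t,k}^2\le\delta_t,\qquad \sum_{t=k}^Tp_{t,k}\le2+\log T,\tag{2}$$
and their counterparts for $\beta_2$.

### 3.3 ASSUMPTIONS AND CONDITIONS

Fix $L,\Delta,\sigma,\epsilon>0$.

**Assumption A [Objective].** *The function $F:\mathbb R^d\to\mathbb R$ has an $L$-Lipschitz gradient, and $F(x_1)-\inf F\le\Delta$.*

**Assumption B [Oracle].** *We observe $g_t=g(x_t,\xi_t)$ with i.i.d. $\xi_t$. For every $x$, $\mathbb Eg(x,\xi)=\nabla F(x)$ and $\mathbb E\|g(x,\xi)-\nabla F(x)\|^2\le\sigma^2$.*

The price of a tuning is
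$$\mathcal P_T(\gamma,\beta_1,\beta_2)=\frac{T}{L\Delta\sigma^2}\left(\sup\frac1T\sum_{t=1}^T\mathbb E\|\nabla F(x_t)\|\right)^4,$$
where the supremum is over instances satisfying A and B. The corresponding quantity for tuned SGD is bounded by a universal constant for large $T$.

## 4 MAIN RESULTS: TIGHT DEPENDENCE ON DIMENSION AND STABILITY CONSTANT

Define
$$w_t=\langle m_t,u_t\rangle,\qquad W=\sum_{t\le T}\mathbb Ew_t,\qquad U=\sum_{t\le T}\mathbb E\|u_t\|^2,\qquad e_t=\nabla_t-m_{t-1}.$$
Since $D_t\ge\epsilon$, we have $\epsilon U\le W$.

**Lemma 4.1 (Energy inequality).** *Assume A, B and $1/2\le\beta_1\le\beta_2$. For $T\ge2$,*
$$\frac W3\le\frac{\mathbb Ew_1}3+\frac{2\Delta}\gamma+L\gamma U+\sum_{t=2}^TJ_t,$$
*where the numbers $J_t$ satisfy both*
$$J_t\le\frac{\delta_t}\epsilon\big(\sigma^2+\mathbb E\|e_t\|^2\big)\tag{3}$$
*and*
$$J_t\le\delta_t\,\mathbb E\Big\|\frac{g_t-m_{t-1}}{\sqrt{D_t}}\Big\|^2+\frac{\delta_t}\epsilon\mathbb E\|e_t\|^2+\frac{2\sqrt{\rho_t}\,\sigma^2}\epsilon\mathbb E\|u_{t-1}\|.\tag{4}$$

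The tracking error enters with the small weight $\delta_t$. Bounding the wrong-sign loss by Cauchy–Schwarz loses this weight.

**Theorem 4.2 (Upper bounds).** *Let $\alpha=\sqrt{L\Delta/(\sigma^2T)}$. For all sufficiently large $T$, the following tunings have the stated prices. In (a) and (d), the threshold on $T$ is independent of $d$.*

| | $1-\beta_1$ | $1-\beta_2$ | $\gamma$ | $\mathcal P_T\lesssim$ |
|---|---|---|---|---|
| (a) | $\kappa^{-1/4}\alpha$ | $1-\beta_1$ | $\delta\sqrt{\epsilon s}/L$ | $\kappa^{3/2}$ |
| (b), for $\epsilon\le\sigma$ | $(\kappa/d)^{1/4}\alpha$ | $T^{-3/4}$ | $\delta\sqrt{\epsilon s}/L$ | $\sqrt{\kappa d}$ |
| (c) | $1$ | $T^{-3/4}$ | $\sqrt{\Delta/(LT\min\{d,\sigma^2/\epsilon^2\})}$ | $\min\{\kappa^2,d\}$ |
| (d) | $\alpha$ | any fixed value | $\delta\epsilon/(2L)$ | $\kappa^2$ |

**Theorem 4.3 (Lower bound).** *Let $d\ge4$. There is $T_0=T_0(d,\epsilon,\sigma,L\Delta)$ such that, for every $T\ge T_0$, every $\gamma>0$ and all $\beta_1,\beta_2\in[0,1)$,*
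$$\mathcal P_T(\gamma,\beta_1,\beta_2)\gtrsim S.$$

**Corollary 4.4 (Optimal price).** *For $d\ge4$, fixed $\epsilon>0$ and all sufficiently large $T$,*
$$\inf_{\gamma,\beta_1,\beta_2}\mathcal P_T\asymp\begin{cases}\kappa^{3/2},&\kappa\le\sqrt d,\\ \sqrt{\kappa d},&\sqrt d\le\kappa\le d,\\ d,&\kappa\ge d.\end{cases}$$

The corollary combines the two theorems. When $\epsilon>\sigma$ we have $\kappa<2$, so (a) suffices.

**Where the exponents come from.** The following outline is made rigorous in Appendices D and E. Take $L=1$, and suppose we want to keep the gradient at size $\eta$. Noise concentrated on one coordinate gives it the effective step $h\asymp\gamma/s$. A slope $\eta$ on that coordinate uses up only $h\eta^2$ of the gap per step. To achieve a price below $S$, Adam therefore needs $h\gg\eta^2/(\sigma^2S)$.

Two obstacles then remain.

1. Noise spread over many coordinates gives an effective step of order $Mh$. If $\delta\gg\eta^2/(\sigma^2M)$, this noise can drive the iterate uphill fast enough to cancel the descent.
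2. For smaller $\delta$, momentum averages away an oscillating gradient. A noiseless coordinate, whose effective step is of order $\kappa h$, sustains the oscillation at a cost of order $\eta^4/(\sigma^2M\sqrt\kappa)$ per step.

**Parameter scope.** The hyperparameters may depend on $T$ and on all problem constants, but they are constant within a run. The hard instance depends on them and on $T$. We fix $\epsilon>0$ before taking $T$ large, and make no claim for $\epsilon=0$. The lower bounds also hold when $g$ must be the gradient of a sample loss (Remark D.5).

## 5 THE ROLE OF THE TWO DECAY PARAMETERS

In this section, "fixed" means independent of $T$.

**Theorem 5.1.** *Let $d\ge4$ and $\epsilon>0$.*

*(i) For every fixed $\beta_1$ and all sufficiently large $T$, $\inf_{\gamma,\beta_2}\mathcal P_T\gtrsim\min\{\kappa^2,d\}$. This order is attained at $\beta_1=0$.*

*(ii) If also $d\ge\kappa^2$, then for every fixed $\beta_2$ and all sufficiently large $T$, $\inf_{\gamma,\beta_1}\mathcal P_T\asymp\kappa^2$.*

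**Interpretation.** In high dimension, momentum cannot improve the order of SGD's worst-case rate under A and B. For Adam it reduces the price by $\sqrt\kappa$ when $\kappa\le\sqrt d$, a gain that reaches $d^{1/4}$. The gain disappears if the second-moment memory stays short, because a rapidly changing denominator can feed energy into the momentum. Thus a long second-moment memory is unnecessary for the exponent $1/4$, as Anonymous (2026) shows, but is necessary for the optimal dimension-free constant.

## 6 CONCLUSION

Under smoothness and bounded variance, for $d\ge4$, fixed $\epsilon>0$ and long horizons, optimally tuned Adam has price $\min\{\kappa^{3/2},\sqrt{\kappa d},d\}$ up to universal factors. As $d$ grows, this matches SGD only if $\epsilon$ is at least of the order of the total noise level $\sigma$. A guarantee that is uniform in both $d$ and $\epsilon$ for these tunings must therefore use more structure than A and B provide. Whether time-varying hyperparameters can lower the price remains open.

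# APPENDIX

## A TRACKING AND CONVERSION LEMMAS

All second moments below are finite, by induction from $\|u_t\|\le\|m_t\|/\epsilon$ and Assumptions A and B.

**Lemma A.1 (Tracking).** *Suppose $\delta$ is a fixed multiple of $T^{-1/2}$ and $(L\gamma/\delta)^2\le\epsilon s$. For large $T$,*
$$\sum_{t=2}^{T+1}\mathbb E\|e_t\|^2\le4\sigma^2\delta T+2\Big(\frac{L\gamma}\delta\Big)^2\frac W\epsilon,\qquad \sum_{t=2}^{T+1}\delta_t\mathbb E\|e_t\|^2\le O(1)+2\delta sW.\tag{5}$$

*Proof.* We have
$$e_t=-\hat\zeta_{t-1}+\sum_{i<t}\Big(\sum_{k\le i}p_{t-1,k}\Big)(\nabla_{i+1}-\nabla_i),$$
and the inner sum is at most $\beta_1^{t-1-i}$. Orthogonality of martingale differences, smoothness and Cauchy–Schwarz give
$$\mathbb E\|e_t\|^2\le2\sigma^2\delta_{t-1}+2L^2\gamma^2n_{t-1}\sum_{i<t}\beta_1^{t-1-i}\mathbb E\|u_i\|^2.$$
For the first bound, sum using $n_{t-1}\le1/\delta$ and $\sum_{t\le T}\delta_t\le2\delta T$. For the second, use $\delta_tn_{t-1}\le1$ and $\sum_{t\le T}\delta_t^2=O(1)$. □

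Define
$$a_t^2=\sum_kp'_{t,k}\|\nabla_k\|^2,\quad b_t^2=\sum_kp'_{t,k}\|\zeta_k\|^2,\quad H_t=s+a_t+b_t,\quad Q=\sum_{t\le T}\mathbb E\frac{\|\nabla_t\|^2}{H_t}.$$
Minkowski's inequality gives $\epsilon+\|\sqrt{v_t}\|\le H_t$. In particular, every coordinate of $D_t$ is at most $H_t$.

**Lemma A.2 (Conversion).** *If $\rho\ge T^{-3/4}$, then*
$$\frac{\mathbb EH_T}\rho+\sum_{t\le T}\mathbb EH_t\lesssim sT+\frac Q{\sqrt\rho}.\tag{6}$$
*If also $Q=O(\sqrt T)$, then for large $T$,*
$$\Big(\frac1T\sum_t\mathbb E\|\nabla_t\|\Big)^2\lesssim\frac{sQ}T.\tag{7}$$

*Proof.* Since $H_t\ge\sqrt{1-\rho_t}\,H_{t-1}$ and $p'_{t,k}=\rho_k\prod_{i=k+1}^t(1-\rho_i)$, we have $H_t\ge\sqrt{p'_{t,k}}\,H_k$. Therefore
$$\frac{a_t^2}{H_t}\le R_t:=\sum_{k\le t}\sqrt{p'_{t,k}}\,\frac{\|\nabla_k\|^2}{H_k}.$$
It follows that $a_t\le(H_t+R_t)/2$. Since $\mathbb Eb_t\le\sigma$, this gives $\mathbb EH_t\le4s+\mathbb ER_t$.

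By (2), $\sqrt{p'_{t,k}}\le\beta_2^{(t-k)/2}(\sqrt\rho+t^{-1/2})$. Hence $\sum_{t\ge k}\sqrt{p'_{t,k}}\lesssim\rho^{-1/2}$ and $\sqrt{p'_{T,k}}\lesssim\sqrt\rho$. This proves (6).

By Cauchy–Schwarz, the left side of (7) is at most $QT^{-2}\sum_t\mathbb EH_t$. Apply (6) and note that $Q/\sqrt\rho=O(T^{7/8})$. □

## B PROOF OF LEMMA 4.1

*Proof.* Fix $t\ge2$ and a coordinate. Write $m=m_{t-1}$, $D=D_{t-1}$, $D'=D_t$ and $b=g_t-m=\zeta_t+e_t$. Put
$$\lambda_t=\sqrt{1-\rho_t},\qquad \theta=\frac1D-\frac{\lambda_t}{D'}.$$
Since $D'\ge\lambda_tD$, we have $0\le\theta\le1/\epsilon$. The identity $n_tm_t^2=n_tm^2+2mb+\delta_tb^2$ gives
$$\lambda_tn_t\frac{m_t^2}{D'}-(n_t-2)\frac{m^2}D=2g_tu_{t-1}+j,\qquad j:=\frac{\lambda_t\delta_tb^2}{D'}-\theta(n_tm^2+2mb).\tag{8}$$
Let $J_t$ be the expectation of the sum of $j$ over coordinates.

**The two remainder bounds.** From $n_tm^2+2mb\ge-\delta_tb^2$ we obtain $j\le\delta_tb^2/D$. This proves (3).

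Using instead $n_tm^2+2me_t\ge-\delta_te_t^2$, we obtain
$$j\le\frac{\delta_tb^2}{D'}+\frac{\delta_te_t^2}\epsilon-2\theta m\zeta_t.$$
Let $\bar D$ be $D'$ with $g_t$ replaced by $\nabla_t$. It is predictable, and $|D'-\bar D|\le\sqrt{\rho_t}|\zeta_t|$. Thus
$$|\mathbb E_t[\theta m\zeta_t]|=\lambda_t|m|\,\Big|\mathbb E_t\Big[\zeta_t\Big(\frac1{D'}-\frac1{\bar D}\Big)\Big]\Big|\le\frac{\sqrt{\rho_t}}\epsilon|u_{t-1}|\,\mathbb E_t\zeta_t^2.$$
Summing over coordinates proves (4).

**Summation.** Sum (8) over coordinates and over $2\le t\le T$. We have $\rho_t\le\delta_t$, $n_{t+1}\le n_t+1$, and $n_t\ge3/2$ for $t\ge2$. For $2\le t<T$, the coefficient of $w_t$ on the left is therefore at least
$$\sqrt{n_t(n_t-1)}-n_t+1\ge\tfrac13.$$
The coefficient of $w_T$ is also at least $1/3$, and that of $w_1$ is nonnegative.

On the right, $\mathbb E\langle g_t,u_{t-1}\rangle=\mathbb E\langle\nabla_t,u_{t-1}\rangle$. Smoothness gives
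$$\gamma\langle\nabla_t,u_{t-1}\rangle\le F(x_{t-1})-F(x_t)+\tfrac12L\gamma^2\|u_{t-1}\|^2.\tag{9}$$
Telescoping completes the proof. □

## C PROOF OF THEOREM 4.2

*Proof.* In (a), (b) and (d), Lemma A.1 applies. Moreover $L\gamma U\le o(1)W$ and $\mathbb Ew_1\le(\sigma^2+2L\Delta)/\epsilon$.

We have $\|m_t\|^2\le H_tw_t$ and $\nabla_t-m_t=(1-\delta_t)e_t-\delta_t\zeta_t$, where the first term is absent at $t=1$. Hence (5) gives
$$Q\lesssim W+\sigma^2\delta T/s+O(1).\tag{10}$$

**Part (a).** Combine Lemma 4.1, (3) and (5), and absorb the terms $o(1)W$. This gives $W\lesssim\Delta/\gamma+\sigma^2\delta T/\epsilon$. By (10) and (7), the squared average gradient norm is at most a universal multiple of
$$\frac{\sqrt\kappa L\Delta}{\delta T}+\kappa\sigma^2\delta=2\kappa^{3/4}\sqrt{L\Delta\sigma^2/T}.$$
None of these estimates involves $d$.

**Part (b).** For large $T$ we have $\beta_2\ge\beta_1$. For $t\le1/\delta$, use (3). These terms sum to $O(\log T)+o(1)W$.

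For $t>1/\delta$, use (4), together with $\delta_t\le2\delta$ and $D_t\ge D_{t-1}/2$. Since $\sum_t\rho_t=O(T^{1/4})$, the last term of (4) sums to
$$O(T^{1/8}\sqrt W)\le W/12+O(T^{1/4}).$$
Consequently,
$$W\lesssim\frac\Delta\gamma+\delta\sum_t\mathbb E\big\|g_t/\sqrt{D_t}\big\|^2+O(T^{1/4}).$$

In each coordinate,
$$\rho_tg_t^2=v_t-(1-\rho_t)v_{t-1}\le2\sqrt{v_t}\big(\sqrt{v_t}-(1-\rho_t)\sqrt{v_{t-1}}\big).$$
Divide by $\rho_tD_t$ and telescope, using $(1-\rho_t)/\rho_t=\beta_2/\rho_{t-1}$. This gives
$$\sum_t\frac{g_t^2}{D_t}\le\frac{2\sqrt{v_T}}\rho+2\sum_t\sqrt{v_t}.$$
The coordinates of $\sqrt{v_t}$ sum to at most $\sqrt d\,H_t$. By (6),
$$W\lesssim\frac\Delta\gamma+\sqrt d\,s\delta T+\frac{\sqrt d\,\delta}{\sqrt\rho}Q+O(T^{1/4}).$$
Since $\delta/\sqrt\rho\to0$, (10) yields $Q\lesssim\Delta/\gamma+\sqrt d\,s\delta T$. As $s\le2\sigma$, the bound in (7) is at most a universal multiple of
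$$\frac{\sqrt\kappa L\Delta}{\delta T}+\sqrt d\,\sigma^2\delta=2(\kappa d)^{1/4}\sqrt{L\Delta\sigma^2/T}.$$

**Part (c).** Here $u_t=g_t/D_t$. Work in one coordinate, with $\bar D$ as in Appendix B. Jensen's inequality gives $\mathbb E_t[1/D_t]\ge1/(\bar D+\sigma)\ge1/(\kappa\bar D)$. Also,
$$\Big|\mathbb E_t\frac{\nabla_t\zeta_t}{D_t}\Big|\le\frac{\sqrt{\rho_t}\,|\nabla_t|\,\mathbb E_t\zeta_t^2}{\epsilon\bar D}\le\frac{\nabla_t^2}{2\kappa\bar D}+\frac{\kappa\rho_t(\mathbb E_t\zeta_t^2)^2}{2\epsilon^3}.$$
Put $W'=\sum_t\mathbb E\|\nabla_t/\sqrt{D_t}\|^2$, so that $Q\le W'$. The descent lemma now gives
$$W'\le2\Delta/\gamma+L\gamma U+O(T^{1/4}).$$

We bound $U$ in two ways. First, $U\le2\sigma^2T/\epsilon^2+2W'/\epsilon$. Second, with $z_t=v_t+\epsilon^2$, each coordinate satisfies
$$u_t^2\le1+(\rho_t^{-1}-1)(1-z_{t-1}/z_t)\le1+(\rho_t^{-1}-1)\log(z_t/z_{t-1}).$$
Since $\rho_t^{-1}$ increases and $z_t\ge\epsilon^2$, summation by parts gives $\sum_tu_t^2\le T+\rho^{-1}\log(z_T/\epsilon^2)$. Each coordinate of $u_t$ is bounded by $\rho^{-1/2}$, so $\mathbb Ez_T$ is polynomially bounded in $T$. By Jensen's inequality, $U\le2dT$ for large $T$.

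Together these give $Q\lesssim\Delta/\gamma+L\gamma T\min\{d,\sigma^2/\epsilon^2\}$. By (7),
$$\mathcal P_T\lesssim\frac{s^2}{\sigma^2}\min\Big\{d,\frac{\sigma^2}{\epsilon^2}\Big\}\le4\min\{d,\kappa^2\}.$$

**Part (d).** Young's inequality gives $\langle\nabla_t,u_{t-1}\rangle\ge w_{t-1}/2-\|e_t\|^2/(2\epsilon)$. Sum (9) up to $T+1$ and use (5) with $L\gamma/\delta=\epsilon/2$. This gives $W\lesssim\Delta/\gamma+\sigma^2\delta T/\epsilon$. By (10) and (7), the squared average gradient norm is at most a universal multiple of $\kappa(L\Delta/(\delta T)+\sigma^2\delta)$. The choice $\delta=\alpha$ proves the claim. □

## D HARD INSTANCES

### D.1 CONVENTIONS

Replacing $F(x)$ by $F(\lambda x)/\lambda$ and $\gamma$ by $\gamma/\lambda$ preserves the gradient sequence and the product $L\Delta$. We may therefore take $L$ to be a large universal constant.

All instances start at $0$. Unused coordinates receive zero gradient. The target $\eta$ is a fixed multiple of $T^{-1/4}$, chosen in Appendix E. An instance is *hard* if its expected average gradient norm is $\gtrsim\eta$. Put
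$$\varsigma=\sigma/2,\qquad h=\frac\gamma{\varsigma+\epsilon},\qquad \bar\delta=\delta_T.$$

**Sign oracles.** If a partial derivative has magnitude at most $\varsigma/2$, the *sign oracle* returns $\pm\varsigma$ with that mean. Then $v_t=\varsigma^2$ for every $\beta_2$, and the coordinate moves by exactly $-h\hat g_t$.

The noise satisfies $|\zeta_t|\le2\varsigma$ and $\mathbb E_t\zeta_t^2\ge\varsigma^2/2$. For deterministic coefficients $\alpha_k$, let $Z=\sum_k\alpha_k\zeta_k$. Then $\mathbb EZ^2\asymp\varsigma^2\|\alpha\|^2$, and Azuma's inequality gives $\mathbb EZ^4\lesssim\varsigma^4\|\alpha\|^4$. By Hölder's inequality, $\mathbb EZ_+=\mathbb EZ_-\gtrsim\varsigma\|\alpha\|$. The Paley–Zygmund inequality then gives
$$\mathbb P(Z\ge c\varsigma\|\alpha\|)\ge c,\qquad \mathbb P(Z\le-c\varsigma\|\alpha\|)\ge c.\tag{11}$$
The same holds conditionally on the history before the first term.

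**Truncation.** Choose a smooth $\Psi\ge-\Delta$ with $0\le\Psi'\le1$, $|\Psi''|\lesssim1/\Delta$, and $\Psi(y)=y$ for $y\ge-\Delta/2$. Suppose $G(0)=0$, $\|\nabla^2G\|\lesssim1$ and $\|\nabla G\|=o(1)$ uniformly. Then $F=\Psi\circ G$ satisfies A, and $\nabla F=\nabla G$ wherever $G\ge-\Delta/2$. It thus suffices to analyze the run on $G$ and show that it stays above this level.

### D.2 LARGE LEARNING RATES

**Lemma D.1.** *If $h>\eta^2\log^3T$, there is a one-dimensional hard instance.*

*Proof.* **Case $\delta\ge\eta^2/\log^2T$.** Let $F'(x)$ be $x$ clipped to $[-\eta,\eta]$, and use the sign oracle. Put $N=\lceil c_1\varsigma^2/\eta^2\rceil$. Given the history before $g_t$, the iterate $x_{t+N}$ is a constant minus $h\sum_{k=t}^{t+N-1}\alpha_kg_k$, where
$$\alpha_k=\sum_{i=k}^{t+N-1}p_{i,k}\ge1-\beta_1^{t+N-k}.$$
Thus $\|\alpha\|\gtrsim\sqrt N\min\{1,\delta N\}$, so $h\varsigma\|\alpha\|=\Omega(\eta\log T)$.

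The true gradients contribute at most $h\eta\sqrt N\|\alpha\|$. For small $c_1$, this is at most half of $ch\varsigma\|\alpha\|$. Apply (11) with the sign determined by the constant. We obtain $|x_{t+N}|\ge\eta$ with probability at least $c$. Since $N=o(T)$, the instance is hard.

**Case $\delta<\eta^2/\log^2T$.** Put $\lambda=\eta^2/\varsigma^2$ and $F(x)=\lambda x^2/(2h)$. Use the sign oracle where $|F'|\le\varsigma/2$, and exact gradients elsewhere. Until it leaves this region, $y_t=F'(x_t)$ satisfies
$$y_{t+1}=y_t-\lambda m_t,\qquad m_t=(1-\delta_t)m_{t-1}+\delta_t(y_t+\zeta_t).$$
For the analysis, continue this linear recursion after exit with independent fair noise $\pm\varsigma$. Each $y_t$ is then a deterministic linear combination of the noise, so (11) applies to it.

Set $\mathcal E_t=\mathbb E[y_t^2+\lambda n_tm_t^2]$, so that $\mathcal E_1=\eta^2$. Expanding gives
$$\mathcal E_t-\mathcal E_{t-1}=-\lambda(2-\beta_1^{t-1}+\lambda)\mathbb Em_{t-1}^2+\lambda\delta_t\,\mathbb E\big[\zeta_t^2+(y_t-m_{t-1})^2\big].\tag{12}$$
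For $t\ge2$ we have $\delta_t\le2/3$, and hence $\delta_t(y-m)^2\le m^2+3\delta_ty^2$. So (12) is at most $\lambda\delta_t(\varsigma^2+3\mathcal E_t)$. Since $\lambda\sum_t\delta_t=O(\log^{-2}T)$, we get $\mathcal E_t=O(\log^{-2}T)$. Azuma's inequality and a union bound show that exit has probability $o(1)$.

Conversely, (12) is at least $-3\delta_{t-1}\mathcal E_{t-1}+\delta_t\eta^2/2$. Concavity of $n_t$ gives $\bar\delta\le\delta_t\le4\bar\delta$ on $[T/4,T]$. Also $\bar\delta\to0$ and $T\bar\delta\ge1$. Iterating gives $\mathcal E_t\gtrsim\eta^2$ for $t\in[T/2,T]$.

It remains to convert this energy into gradient size. Let $N=\lceil\sqrt{n_T/\lambda}\rceil$. Since $\lambda n_T\to\infty$, we have $N=o(n_T)$. Fix $t\in[T/2,T-N]$ and put $\vartheta=\sqrt{\lambda/n_t}$.

In the variables $(y,\sqrt{\lambda n_t}\,m)$, each of the next $N$ noiseless steps is a rotation by $\vartheta$, up to a matrix error $O(\vartheta^2+n_t^{-1}+\vartheta N/n_t)$. These errors sum to $o(1)$. Hence
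$$\mathbb E_{t+1}y_{t+N}=(\cos N\vartheta+o(1))\,y_t-(\sin N\vartheta+o(1))\sqrt{\lambda n_t}\,m_t.$$
As $1\le N\vartheta\le\sqrt2+o(1)$, this gives $\mathbb Ey_t^2+\mathbb Ey_{t+N}^2\gtrsim\mathcal E_t\gtrsim\eta^2$. Apply (11), subtract the exit probability, and average over $t$. □

### D.3 A SLOW SLOPE AND A RATCHET

**Lemma D.2.** *Let $d\ge4$ and $h\le\eta^2\log^3T$. There is a universal $K_1$ such that a hard instance exists under either condition:*

1. *$h\eta^2T\le\Delta/4$;*
2. *$h\ge K_1\eta^2/(\sigma^2M^2)$ and $\delta\ge K_1\eta^2/(\sigma^2M)$.*

*Proof.* **The slope.** Use the sign oracle on the function $\eta z$. Then
$$z_\tau=-h\eta(\tau-1)-h\sum_{t<\tau}\hat\zeta_t.$$
By (2), Azuma's inequality and a union bound, the last sum is $\tilde O(\sqrt T)$ for all $\tau\le T$, with probability $1-o(1)$. Hence, uniformly in $\tau$,
$$\eta z_\tau\ge-h\eta^2(\tau-1)-o_P(1).\tag{13}$$
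Truncation proves the claim under condition 1.

**The ratchet.** Under condition 2, define
$$A(\phi)=\frac{2-\sin\phi}4,\qquad B(\phi)=\frac{\frac1{32}+\frac12A(\phi)\sin\phi}{2+\cos\phi}.$$
Then $|B|\le1$. Its mean over a period is
$$\bar B=\frac1{32\sqrt3}-\frac{2-\sqrt3}8<0.$$
Take $k=2\lfloor(d-1)/2\rfloor$ further coordinates, and let $x$ denote their sum divided by $\sqrt k$. Set
$$h_1=\frac\gamma{\varsigma/\sqrt k+\epsilon}\ge\frac{Mh}4,\qquad a^2=\frac{512\eta^2}{|\bar B|M},\qquad \ell=\frac{h_1\varsigma^2}a,$$
$$G=\eta z+\Phi(x),\qquad \Phi(x)=-a\int_0^xB(y/\ell)\,dy.$$
For large $K_1$, $|\Phi''|\lesssim a^2/(h_1\varsigma^2)\le1$. We may therefore truncate $G$ to $F$.

To define the oracle on the block, draw $\tilde g\in\{-\varsigma,0,\varsigma\}$ with mean $\partial_xF$ and second moment $\varsigma^2A(x/\ell)$. This is possible because $1/4\le A\le3/4$ and the mean is $o(1)$.

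- If $\tilde g\ne0$, return $\tilde g/\sqrt k$ in every block coordinate.
- If $\tilde g=0$, return $\varsigma/\sqrt k$ on half the block and $-\varsigma/\sqrt k$ on the other half, with a fair global sign.

Keep the sign oracle on $z$. The full oracle is unbiased and has second moment $2\varsigma^2\le\sigma^2$. Every entry has constant magnitude, so for every $\beta_2$,
$$x_{t+1}=x_t-h_1(\tilde g)^\wedge_t.$$

**The ratchet climbs.** Put $Z_t=\sum_{i\le t}\beta_1^{t-i}\tilde g_i$ and $y_t=x_t-h_1\beta_1Z_{t-1}$. Then
$$y_{t+1}-y_t=-h_1\tilde g_t-h_1\beta_1^t(\tilde g)^\wedge_t.\tag{14}$$
Consider the test function $\Xi(y)=a(2y+\ell\sin(y/\ell))$. Taylor's formula and the identity $B(2+\cos)-\frac12A\sin=\frac1{32}$ give
$$\mathbb E_t[\Xi(y_t-h_1\tilde g_t)-\Xi(y_t)]\ge h_1a^2\Big(\frac1{32}-C\frac{|x_t-y_t|}\ell-C\frac a\varsigma\Big).\tag{15}$$

Let $N_t=\beta_1N_{t-1}+\tilde\zeta_t$ be the noise part of $Z_t$, so that $|Z_t|\le a/\delta+|N_t|$. Square this recursion and sum. Since $\mathbb EN_t^2\le\varsigma^2/\delta$, Doob's inequality bounds the cross terms by $O_P(\sqrt{T/\delta})$. Therefore, uniformly in $\tau\le T$,
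$$\delta\sum_{t\le\tau}N_t^2\le4\varsigma^2\tau+O_P(T^{3/4}).$$
Put $\nu=a/(\varsigma\sqrt\delta)$, so that $\nu\lesssim K_1^{-1/2}$. Using $|N_t|\le\varsigma/\sqrt\delta+\sqrt\delta N_t^2/\varsigma$, we obtain
$$\sum_{t\le\tau}\frac{|x_t-y_t|}\ell\le(\nu^2+5\nu)\tau+O_P(T^{3/4}).$$

The remaining errors vanish:

- We have $h_1a^2T^{3/4}=o(1)$.
- The martingale associated with (15) has maximum $O_P(ah_1\sqrt T)=o_P(1)$.
- The last term of (14) changes $\Xi$ by at most $3ah_1\varsigma/\delta=o(1)$ in total. The same bound holds for $|\Xi(x_t)-\Xi(y_t)|$.

For large $K_1$, summing (15) gives $\Xi(x_\tau)\ge h_1a^2(\tau-1)/64-o_P(1)$. Finally, $\Phi=|\bar B|\Xi/2+O(a\ell)$ and $a\ell=o(1)$. Thus
$$\Phi(x_\tau)\ge h\eta^2(\tau-1)-o_P(1).$$
Together with (13), this shows that $G\ge-o_P(1)$ throughout the run. With probability $1-o(1)$, every iterate has $\partial_zF=\eta$. □

### D.4 ORACLES WITH MEMORY

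The last instance uses the history of the run. One extra coordinate removes this dependence.

**Lemma D.3.** *Fix Adam's parameters and $T$. Suppose an oracle has a finitely supported, unbiased law at each history, with variance at most $3\sigma^2/4$. Its run can be reproduced by an oracle satisfying B, using one extra coordinate on which $F$ does not depend.*

*Proof.* Build the finite tree of histories level by level. For each possible answer at a node, append a last gradient coordinate $\pm\tau$ with a fair sign, where $0<\tau<\min\{\delta\epsilon,\sigma/2\}$.

In this coordinate, $|m_t|<\delta\epsilon$. Moreover $D_t\ge\epsilon$ is a 1-Lipschitz function of the newest gradient. The derivative of $u_t$ with respect to that gradient is therefore at least $(\delta_t\epsilon-|m_t|)/D_t^2>0$, almost everywhere.

Thus $\tau$ and $-\tau$ lead to different positions, and only finitely many values of $\tau$ lead to a position already used in the tree. Avoid these values. Distinct histories now give distinct points. At each such point use the law of its history, and elsewhere return the exact gradient. □

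### D.5 A DRIVEN OSCILLATOR

Let $f$ be either the constant $1$ or $f(\phi)=1+\frac12\sin2\phi$.

**Lemma D.4.** *There are universal $K_0,c_0>0$ with the following property. Suppose that $h_*$ and $\omega$ are both $\Omega(\eta^2)$ and $\tilde O(\eta^2)$, and that*
$$\bar\delta=O(\eta^2),\qquad \omega\ge K_0\bar\delta,\qquad R:=h_*\eta\bar\delta/\omega^2\le\eta.$$
*Suppose deterministic amplitudes $\varsigma_t=\Omega(1)$, with $\varsigma_t\le\sigma/2$, satisfy*
$$\frac\gamma{\sqrt{(\varsigma_\cdot^2)^\vee_t}+\epsilon}=h_*f(\omega t).\tag{16}$$
*Put $P_{\rm c}=\epsilon\eta^2\omega^2/\gamma$ and $P_{\rm f}=h_*\eta^2\bar\delta^2/\omega^2$. There is a four-dimensional hard instance in each of these cases:*

1. *$f=1$ and $T(P_{\rm c}+P_{\rm f})\le c_0\Delta$;*
2. *$f\ne1$ and $TP_{\rm c}\le c_0\Delta$;*
3. *$f\ne1$, $P_{\rm c}\le c_0P_{\rm f}\omega/\bar\delta$ and $P_{\rm c}/\bar\delta=o(1)$.*

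*Proof.* We prescribe a path, fit an objective to it, and then construct an oracle that keeps Adam near the path.

**The objective.** Let $z$ be the mean of the first two coordinates. The third coordinate $y$ is a clock with speed $V=\eta\omega$. By (16), $\gamma\ge\epsilon h_*/2$, so $V/\gamma=o(1)$. Put $a=\epsilon V/(\gamma-V)$. Under the constant gradient $-a$, Adam gives exactly $y_t=V(t-1)$. Also $aV\le2P_{\rm c}$.

Fix a smooth step function $\chi$, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. For real $t$, define $n(t)=(1-\beta_1^t)/\delta$ and
$$r(t)=R\,\chi\big(\omega(t-n_T/2)\big)\,\chi\big(\omega(T-t)\big)\sin\omega t,$$
$$\mu(t)=-\frac{r'(t)}{h_*f(\omega t)},\qquad q(t)=n(t)\mu'(t)+\mu(t).$$
On the support of $r$, we have $n_T/4\le n\le n_T$, $0\le n'\le2$ and $|n''|\le4\delta$. Since $\omega n_T\ge K_0$, it follows that
$$|r^{(i)}|\lesssim R\omega^i\ \ (i\le4),\qquad |\mu|\lesssim\eta\bar\delta/\omega,\qquad |q^{(i)}|\lesssim\eta\omega^i\ \ (i\le2).$$
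With $t=1+y/V$, set
$$G=2q(t)\,\eta\sin\frac{z-r(t)}\eta+2\int_1^tq\,r'-ay.$$
The derivative bounds, $R\le\eta$ and $V=\eta\omega$ give $\|\nabla^2G\|\lesssim1$ and $\|\nabla G\|=o(1)$. On the path $z=r(t)$, the gradient in the three coordinates is exactly $(q(t),q(t),-a)$.

The *plateau*, where both cutoffs equal $1$, has length at least $T/2-2/\omega$. There $\mu=-(\eta\bar\delta/\omega)(\cos/f)(\omega t)$. Since $(\cos/f)'(\pi/2)=-1$, for large $K_0$ we have $|q|\ge\eta/8$ on a fixed arc of phases. As $\omega\to0$ and $\omega T\to\infty$, this holds at a constant fraction of the integer times.

**The objective along the path.** The two ramps contribute $O(\eta R)=o(1)$ to $\int qr'$. On the plateau, $qr'=-h_*f\,(n\mu\mu'+\mu^2)$. Integrate by parts and use $n'\ge0$. On any subinterval of the plateau,
$$\int qr'\ge h_*\int\Big(\tfrac12\omega n\,f'(\omega t)-f(\omega t)\Big)\mu^2\,dt-O(\eta R).\tag{17}$$
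For $f=1$, this is at least $-TP_{\rm f}-o(1)$.

For $f\ne1$, the periodic mean of $f'\cos^2/f^2$ equals that of $-\sin(2\phi)/f$, which is $2(2/\sqrt3-1)>0$. Since $n$ is monotone, replacing this periodic factor by its mean in (17) costs $O(P_{\rm f}n_T)=o(1)$. For large $K_0$, (17) is therefore at least $cP_{\rm f}\omega/\bar\delta$ times the length of the interval, minus $o(1)$.

The clock costs at most $2P_{\rm c}$ per step. In case 3, its cost outside the plateau is $O(P_{\rm c}/\bar\delta)=o(1)$, and on the plateau it is covered by this gain. Thus, for small $c_0$, $G\ge-\Delta/4$ along the path in all three cases.

**The intended gradients.** Define
$$\bar\mu_t=-\frac{r(t+1)-r(t)}{h_*f(\omega t)},\qquad \bar q_t=\bar\mu_{t-1}+n_t(\bar\mu_t-\bar\mu_{t-1}).$$
Then $(\bar q)^\wedge_t=\bar\mu_t$, and Taylor's formula gives $\bar q_t=q(t)+O(\eta\omega)$. We intend to return
$$(q_t+\varsigma_t\xi_t,\ q_t-\varsigma_t\xi_t,\ -a),\qquad q_t=\bar q_t+\mathsf c_t,\tag{18}$$
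where the $\xi_t$ are independent fair signs and $\mathsf c_t$ is a predictable correction. Define $b_t$ and $\mathsf c_t$ recursively by
$$z_{t+1}-z_t=r(t+1)-r(t)-h_*(\hat{\mathsf c}_t+b_t),\qquad \mathsf c_1=0,\quad \mathsf c_{t+1}=-\hat b_t.\tag{19}$$
For $t<n_T/3$, symmetry gives $q_t=b_t=0$. For $t\ge n_T/3$, we have $\delta_t\le4\bar\delta$.

We claim that, with probability $1-o(1)$,
$$|\hat b_t|\le\bar\delta\sqrt\eta\qquad\text{for all }t\le T.\tag{20}$$

**Proof of (20).** We argue by induction, so all corrections used so far satisfy $|\mathsf c_t|\le\bar\delta\sqrt\eta$. Put $X_t=\varsigma_t\xi_t$. The two first moments are $\hat q_t\pm\hat X_t$. The two second moments are
$$(\varsigma_\cdot^2)^\vee_t+(q_\cdot^2)^\vee_t\pm2(q_\cdot X_\cdot)^\vee_t.$$
Expand both denominators about $(\varsigma_\cdot^2)^\vee_t$, use (16), and average the two updates. Since $q_t=O(\eta)$,
$$b_t=(f(\omega t)-1)\hat{\mathsf c}_t+\Gamma_t\hat X_t(q_\cdot X_\cdot)^\vee_t+O\big(\eta^2|\hat q_t|+\eta^3|\hat X_t|\big),\tag{21}$$
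with deterministic $\Gamma_t=O(1)$.

By Hoeffding's inequality, with probability $1-o(1)$ we have $\hat X_t=\tilde O(\sqrt{\bar\delta})$ for all $t\ge n_T/3$. Also $\hat q_t=O(\bar\delta/\eta)$ and $\bar\delta\ge1/T=\Omega(\eta^4)$. The remainder in (21) is therefore $\tilde O(\eta\bar\delta)$. So is the part of the middle term that comes from $\mathsf c$.

The rest of the middle term contributes a quadratic form $\xi^\top\mathsf K\xi$ to $\hat b_\tau$. With $P=(p_{t,k})$, $P'=(p'_{t,k})$ and $\Sigma=\operatorname{diag}(\varsigma_t)$, its matrix is
$$\mathsf K=\Sigma P^\top\operatorname{diag}\big(p_{\tau,t}\Gamma_t\mathbf 1_{t\ge n_T/3}\big)\,P'\operatorname{diag}(\bar q)\,\Sigma.$$
This matrix is deterministic. From $p_{t,k}\le4\bar\delta$ we get $\operatorname{tr}\mathsf K=O(\eta\bar\delta)$. Schur's test and (2) give $\|P'\|_{\rm op}\le\sqrt{2+\log T}$, so
$$\|\mathsf K\|_F=\tilde O(\eta)\Big(\sum_{t\ge n_T/3}p_{\tau,t}^2\delta_t\Big)^{1/2}=\tilde O(\eta\bar\delta).$$
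Bonami's inequality states that a polynomial $Y$ of degree at most two in independent fair signs satisfies $\|Y\|_{L^p}\le(p-1)\|Y\|_{L^2}$ for $p\ge2$. Take $p$ of order $\log T$ and use a union bound. With probability $1-o(1)$, all these quadratic forms are $\tilde O(\eta\bar\delta)$. Neither high-probability event depends on the induction.

Finally, the partial sums of $f(\omega t)-1$ are $\lesssim1/\omega$. The sequence $t\mapsto p_{\tau,t}\hat{\mathsf c}_t$ has maximum and total variation $\lesssim\bar\delta\max|\mathsf c|$. Indeed, $p_{\tau,t}$ increases to at most $4\bar\delta$, and $|\hat{\mathsf c}_t-\hat{\mathsf c}_{t-1}|\le8\bar\delta\max|\mathsf c|$. Summation by parts bounds the average of the first term of (21) by $(C/K_0)\max|\mathsf c|$.

For large $K_0$, we conclude that $|\hat b_\tau|\le\frac12\bar\delta\sqrt\eta+\tilde O(\eta\bar\delta)$. This closes the induction.

**Distance from the path.** Every sequence $\mathsf a$ satisfies
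$$\sum_{t\le\tau}(\mathsf a_t-\hat{\mathsf a}_t)=\beta_1n_\tau\hat{\mathsf a}_\tau-\sum_{t\le\tau}\beta_1^t\hat{\mathsf a}_t,$$
and the right side has magnitude at most $2n_T\max|\hat{\mathsf a}|$. Apply this to $b$ and to $\mathsf c$, and use $\mathsf c_{t+1}=-\hat b_t$. Summing (19) gives
$$|z_t-r(t)|\le5h_*\sqrt\eta=\tilde O(\eta^{5/2}).$$
On the event (20), the truncation is therefore inactive. Moreover, the intended mean $\nu_t=(q_t,q_t,-a)$ satisfies
$$\|\nabla_t-\nu_t\|\le\eta^{9/4}.\tag{22}$$

**Restoring unbiasedness.** At step $t$, return (18) with probability $1-1/(4T)$. Otherwise return
$$\nu_t+4T(\nabla_t-\nu_t).$$
Once this rare answer has occurred, or whenever (22) fails, return exact gradients.

This oracle is unbiased. Its variance is at most $2\varsigma_t^2+4T\eta^{9/2}\le3\sigma^2/4$ for large $T$. With probability at least $3/4-o(1)$, the run follows (18) and satisfies (20). It then has gradient norm $\gtrsim\eta$ at a constant fraction of the steps. Lemma D.3 turns it into a four-dimensional instance satisfying B. □

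**Remark D.5 (Sample losses).** Each construction can reach only finitely many points $p$ in $T$ steps. Let $\psi$ be a fixed smooth radial bump that equals $1$ near $0$. For small $r>0$, the bumps below have disjoint supports, and we may set
$$f(x;\xi)=F(x)+\sum_p\psi\Big(\frac{x-p}r\Big)\big\langle g(p,\xi)-\nabla F(p),\,x-p\big\rangle.$$
Then $\mathbb Ef=F$, the run is unchanged, and the variance of $\nabla f$ is at most $C\sigma^2$ everywhere. Starting from $\sigma/\sqrt C$ gives the same lower bounds up to constants. The individual losses need not be $L$-smooth.

## E PROOFS OF THEOREMS 4.3 AND 5.1

Let $S'\le M^2$ be the price to be proved. Define $\eta$ by
$$T=\frac{\theta S'\Delta\sigma^2}{\eta^4}.\tag{23}$$
We first choose a large universal $K_2\ge K_1$, and then a small universal $\theta>0$. Since $L$ is a universal constant, a hard instance gives $\mathcal P_T\gtrsim S'$.

Three regions are already covered.

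- If $h>\eta^2\log^3T$, use Lemma D.1.
- If $h\le K_2\eta^2/(\sigma^2S')$, then $h\eta^2T\le K_2\theta\Delta\le\Delta/4$. Use Lemma D.2(1).
- If $h$ lies between these values and $\delta\ge K_1\eta^2/(\sigma^2M)$, use Lemma D.2(2). It applies because $S'\le M^2$.

In the remaining region, for large $T$,
$$\frac{K_2\eta^2}{\sigma^2S'}<h\le\eta^2\log^3T,\qquad \bar\delta\le\delta_+:=\frac{2K_1\eta^2}{\sigma^2M}.\tag{24}$$

*Proof of Theorem 4.3.* Take $S'=S$. In Lemma D.4, choose
$$f=1,\qquad \varsigma_t=\varsigma,\qquad h_*=h,\qquad \omega^2=\sqrt\kappa\,h\,\delta_+.$$
Condition (16) holds for every $\beta_2$. By (1) and (24),
$$\frac{\omega^2}{\delta_+^2}\ge\frac{K_2M\sqrt\kappa}{2K_1S}\ge\frac{K_2}{2K_1}\ge K_0^2.$$
Also $R\le\eta/\sqrt\kappa$. Since $\gamma/\epsilon\ge\kappa h/2$, we have $P_{\rm c}+P_{\rm f}\le3\eta^2\delta_+/\sqrt\kappa$. Hence
$$T(P_{\rm c}+P_{\rm f})\le6K_1\theta\Delta\,\frac S{M\sqrt\kappa}\le c_0\Delta.$$
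Lemma D.4(1) covers (24). Every estimate was uniform in $(\gamma,\beta_1,\beta_2)$, so one threshold $T_0$ suffices. □

*Proof of Theorem 5.1.* The upper bounds are Theorem 4.2(c) and (d).

For (i), take $S'=M^2$. If $\beta_1$ is fixed, region (24) is empty for large $T$.

For (ii), we have $M=\kappa$. If $\sigma<16\epsilon$, Theorem 4.3 already gives the result. Otherwise take $S'=\kappa^2$, and in region (24) choose
$$f=1+\tfrac12\sin2\phi,\qquad h_*=\frac\gamma{4\epsilon},\qquad \delta_0=\max\Big\{\bar\delta,\frac{\eta^2}{\sigma^2\kappa^2}\Big\},\qquad \omega^2=h_*\delta_0.$$
Since $h_*\ge\kappa h/8$ and $\delta_0\le\delta_+$, we have $h_*/\delta_0\ge K_2/(16K_1)$. Thus $\omega/\bar\delta$ is as large as required, and $R\le\eta$.

To arrange (16), set
$$V_t=\Big(\frac{4\epsilon}{f(\omega t)}-\epsilon\Big)^2,\qquad \varsigma_t^2=V_{t-1}+\frac{V_t-V_{t-1}}{\rho_t}.$$
Then $(\varsigma_\cdot^2)^\vee_t=V_t$. Because $\beta_2$ is fixed, $\varsigma_t^2=V_t+O(\omega)$. Hence $\epsilon\le\varsigma_t\le8\epsilon\le\sigma/2$ for large $T$.

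Now $P_{\rm c}=\eta^2\delta_0/4$. If $\delta_0=\eta^2/(\sigma^2\kappa^2)$, then $TP_{\rm c}=\theta\Delta/4$, and Lemma D.4(2) applies. If $\delta_0=\bar\delta$, then $P_{\rm f}=4P_{\rm c}$ and $P_{\rm c}/\bar\delta=\eta^2/4$, so Lemma D.4(3) applies for large $K_2$. □
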